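\documentclass[11pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\title{To Each Their Own: Competitive Allocation from Equal Incomes\\ with Distinct Multi-Unit Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A competitive allocation from equal incomes (CAEI) hands out all the goods at prices under which every agent receives a best bundle that a unit budget can buy. Br\^anzei, Lv, and Mehta proved that single minded agents always have a CAEI when the goods are divisible. For discrete goods they characterized existence when nobody wants two copies of an item, and left Leontief valuations open.

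We extend both results to agents who need many copies of each item and may want many complete batches, with divisible and discrete items in the same market. Suppose that every bundle sought by two different agents contains an item that is divisible, not scarce, or wanted only in single copies. Then a CAEI exists unless some item of the last kind is the entire demand of more agents than it has copies, and one can be found in polynomial time. In particular, a CAEI \emph{always} exists for single minded agents with pairwise distinct demands, and for Leontief agents who count complete batches and have pairwise non-proportional demands.

Without the hypothesis, existence is NP-complete. This holds if a single bundle violates it, and also for Leontief valuations with $0/1$ coefficients. For any $n$ single minded agents with $\tau$ distinct demands, we still find prices and optimal bundles that leave at most $n-\tau$ copies unsold, and this bound is tight.
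\end{abstract}

\section{Introduction}

One of the oldest recipes for dividing resources fairly is to give everyone the same amount of artificial money and let a market do the rest \cite{Foley67,Varian74}. Nobody then envies anybody else, and the prices explain why each request was granted or refused. With discrete goods the recipe can fail, as it does when two people want the same object. The usual remedy is to give up exact equality of the incomes. Budish \cite{Budish11} perturbs the budgets and clears the market approximately, and Barman and Krishnamurthy \cite{BK19} change the budgets in order to round an equilibrium of an additive market. Existence for generic budgets or endowments is studied in \cite{FR17,SH20,BNT21,MT26}. When the incomes are exactly equal and the valuations are additive, existence is NP-hard to decide \cite{Aziz15,BHM15}.

Many resources are complements. A job in a cluster may need four processors and eight memory blocks, and neither is of use without the other. Its owner may want to run it once, or as many times as possible \cite{GZHB11,PPS15}. Br\^anzei, Hosseini, and Miltersen \cite{BHM15} characterized when such agents have a competitive equilibrium from equal incomes (CEEI) if every item comes in one copy. Br\^anzei, Lv, and Mehta \cite{BLM16} introduced the CAEI, in which money may be left unspent, and studied it for single minded agents. They proved that it always exists for divisible goods and for cake. For discrete goods in several copies, they proved that it exists exactly when no item is over-demanded by the agents who want nothing else.

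This characterization assumes that each agent wants \emph{at most one copy of each item}, so it does not cover the job above. Its authors asked whether the existence of a CAEI or a CEEI has a succinct characterization for Leontief valuations over discrete goods. The closest later work we know of is by Inamdar, Jain, and Pandey \cite{IJP26}, who consider agents that count complete batches and require every copy to be allocated. They show that an envy-free allocation exists when every agent wants at least two different items, and they decide existence when every agent wants just one. These results concern envy-freeness, which is weaker than the existence of supporting prices.

\subsection{Our Contribution}

We allow arbitrary integer demand vectors, an arbitrary cap on the number of batches an agent wants, and any mixture of divisible and discrete items. The \emph{targets} of an agent are the multiples of its demand, up to its cap. An instance is \emph{regular} if every bundle that is a target of two agents contains an item that is divisible, or abundant enough for everyone, or wanted by nobody in more than one copy.

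Our main result (Theorem~\ref{thm:main}) is that the characterization of \cite{BLM16} holds for all regular instances, with a polynomial time algorithm. The divisible model of \cite{BLM16}, with rational data, and its discrete model are both regular. So are two large classes of discrete instances, in which a CAEI always exists: single minded agents with pairwise distinct demands, and batch-counting Leontief agents with pairwise non-proportional demands. The budgets stay exactly equal and every copy is sold. The proof rounds a fractional equilibrium by moving only the prices, in a direction that turns away one target at a time.

The same rounding gives two further guarantees. On every instance it leaves few copies unsold: at most $n-\tau$ for $n$ single minded agents with $\tau$ distinct demands, which is optimal (Theorem~\ref{thm:round}). For single minded agents whose demands are distinct and in general position, the CAEI we find serves at most $m-1$ fewer agents than the best allocation, fair or not, where $m$ is the number of items (Theorem~\ref{thm:welfare}).

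Finally, regularity cannot be dropped. Existence is NP-complete even if only one bundle violates it. It is also NP-complete, for CAEI and for CEEI, when the valuations are Leontief with $0/1$ coefficients (Theorem~\ref{thm:hard}). Thus, unless $\mathrm{NP}=\mathrm{coNP}$, the characterization asked for in \cite{BLM16} does not exist for unrestricted Leontief valuations.

\section{Background}

The agents are $N=\{1,\dots,n\}$ and the items are $M=\{1,\dots,m\}$. Item $j$ has a positive integer supply $Q_j$ and is either \emph{divisible} or \emph{discrete}. A \emph{bundle} is a vector in $\mathbb{R}^m_{\ge0}$ whose discrete coordinates are integers, and it \emph{contains} the items on which it is positive. We write $e_j$ for one unit of item $j$.

Agent $i$ has a nonzero \emph{demand} $d_i\in\mathbb{Z}^m_{\ge0}$ and a positive integer \emph{cap} $c_i$. It \emph{wants} the items contained in $d_i$, and its valuation is
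\[
V_i(x)=\max\{t\in\{0,1,\dots,c_i\}: t\,d_i\le x\}.
\]
Its \emph{targets} are $d_i,2d_i,\dots,c_id_i$. The agent is \emph{single minded} if $c_i=1$. All numbers are given in binary. Rational data for a divisible item can be made integral by a change of units.

Prices $p\in\mathbb{R}^m_{\ge0}$ and bundles $x_1,\dots,x_n$ with $\sum_ix_i\le Q$ form a \emph{partial CAEI} if every $x_i$ maximizes $V_i$ among the bundles of price at most $1$. Equivalently, for every agent $i$,
\begin{equation}\label{eq:opt}
p\cdot x_i\le1,\qquad\text{and}\qquad V_i(x_i)=c_i\ \text{ or }\ (V_i(x_i)+1)\,p\cdot d_i>1.
\end{equation}
They form a \emph{CAEI} if moreover $\sum_ix_i=Q$, and a \emph{CEEI} if in addition $p\cdot x_i=1$ for all $i$. The social welfare is $SW=\sum_iV_i(x_i)$.

A \emph{Leontief} agent has no cap, and has valuation $\min_{j:d_{ij}>0}\lfloor x_j/d_{ij}\rfloor$, as in \cite{PPS15,IJP26}. We model it by taking for $c_i$ the least $t$ with $td_i\not\le Q$. No allocation reaches this cap, so condition \eqref{eq:opt} is the same with and without it. Leontief valuations are also written without the floor \cite{BLM16}. The two versions agree for discrete items and $0/1$ demands; we return to the difference in Section~\ref{sec:discussion}.

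Item $j$ is \emph{plentiful} if $\sum_ic_id_{ij}\le Q_j$. It is a \emph{unit item} if it is discrete and $c_id_{ij}\le1$ for all $i$. An instance is \emph{regular} if every bundle that is a target of two different agents contains a divisible item, a plentiful item, or a unit item.

\section{Multiple Divisible and Discrete Goods}

Br\^anzei, Lv, and Mehta obtain a CAEI for divisible goods from the Eisenberg--Gale program \cite{EG59}. We also begin with a fractional market. We use a piecewise linear analogue of the dual of that program, together with a small reserve price. Put
\[
W=\sum_jQ_j+\sum_ic_i\|d_i\|_1,\qquad \epsilon=\frac1{4W^2},\qquad \delta=\epsilon W=\frac1{4W}.
\]
Then $W\ge n+\|Q\|_1\ge2$, and every target $b$ has $\|b\|_1\le W$. For positive prices $p$, let
\[
\ell_i^+(p)=\#\{t\in\{1,\dots,c_i\}:t\,p\cdot d_i\le1\},\qquad
\ell_i^-(p)=\#\{t\in\{1,\dots,c_i\}:t\,p\cdot d_i<1\}.
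\]
Thus $\ell_i^+(p)$ is the best utility that agent $i$ can afford. Both numbers are found by one division.

\begin{lemma}\label{lem:frac}
One can compute in polynomial time rational vectors $p\in\mathbb{R}^m$ and $y\in\mathbb{R}^n$ such that:
\begin{enumerate}[(a)]
\item $p_j\ge\epsilon$ for every item $j$, with equality if $j$ is plentiful;
\item $\ell_i^-(p)\le y_i\le\ell_i^+(p)$ for every agent $i$;
\item $\sum_iy_id_{ij}\le Q_j$ for every item $j$, with equality if $p_j>\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be the set of prices satisfying (a), and consider the convex function
\[
F(p)=p\cdot Q+\sum_{i}\sum_{t=1}^{c_i}\max\Big\{0,\frac1t-p\cdot d_i\Big\}.
\]
Since $F(p)\ge p\cdot Q$, the set $P^*$ of minimizers of $F$ on $K$ is nonempty, compact, and convex. The subgradients of $F$ at $p$ are the vectors $g=Q-\sum_iy_id_i$ with $y$ satisfying (b). A point $p\in K$ is a minimizer exactly when some subgradient has $g_j\ge0$ for every non-plentiful $j$, with equality if $p_j>\epsilon$. For plentiful $j$, the inequality $g_j\ge0$ is automatic, because $y_i\le c_i$. Hence $p\in K$ lies in $P^*$ if and only if some $y$ satisfies (b) and (c). For a given $p$, this is a linear program in $y$.

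It remains to find a point of $P^*$. For single minded agents, minimizing $F$ is an ordinary linear program. In general $F$ has exponentially many terms, and we use the following result \cite[Lemma 6.2.4 and Theorem 6.4.1]{GLS88}: given a strong separation oracle for a nonempty rational polytope and a bound on the encoding length of its vertices, a point of the polytope can be found in oracle-polynomial time.

The function $F$ is affine on each face of the arrangement of the hyperplanes $t\,p\cdot d_i=1$ (for $t\le c_i$) and $p_j=\epsilon$, and $K$ is a union of such faces. So every extreme point of $P^*$ is a vertex of this arrangement. Hence $P^*$ is a polytope, and by Cramer's rule its vertices have polynomial encoding length. To separate a point $p\notin K$, return a violated constraint of $K$. For $p\in K$, test whether $p\in P^*$ by the linear program above. If not, then $g=Q-\sum_i\ell_i^+(p)d_i$ satisfies $g\cdot(q-p)\le F(q)-F(p)<0$ for all $q\in P^*$, so it separates $p$ from $P^*$.
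\end{proof}

At these prices many agents may have a target that costs exactly $1$, and the supply may not suffice for all of them. We cannot choose freely whom to turn away, since the choice must be made by a price vector. The next lemma shows that the targets can be turned away one at a time, and that each time we can name an item that the rejected target contains. The vector $r$ is a direction in which to move the prices, and the vector $u$ in the proof is the classical lexicographic perturbation \cite{Charnes52}.

\begin{lemma}\label{lem:move}
Let $B$ be a set of pairwise non-proportional vectors $b\in\mathbb{Z}^m_{\ge0}$ with $\|b\|_1\le W$. Let $r\in\mathbb{Z}^m$ satisfy $r\cdot b\ne0$ for all $b\in B$, and let $j$ be an item for which $B_j=\{b\in B:b_j>0,\ r\cdot b<0\}$ is nonempty. One can compute in polynomial time $b^*\in B_j$ and $r'\in\mathbb{Z}^m$ such that $r'\cdot b^*>0$, while $r'\cdot b$ has the sign of $r\cdot b$ for every other $b\in B$. Moreover $\|r'\|_\infty\le W^{O(m)}\|r\|_\infty$.
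\end{lemma}

\begin{proof}
Let $L=W^2+1$, $u=(1,L,\dots,L^{m-1})$, and $s=L^mr+u$. Every nonzero integer vector $w$ with $\|w\|_\infty\le W^2$ satisfies $0<|u\cdot w|<L^m$. For such $w$ we therefore have $s\cdot w\ne0$, and $s\cdot w$ has the sign of $r\cdot w$ whenever the latter is nonzero. In particular, $s$ and $r$ have the same signs on $B$.

For $b\in B_j$ put $\lambda_b=-(s\cdot b)/b_j>0$. If $b,b'\in B_j$ are different, then $w=b'_jb-b_jb'$ is nonzero and $\|w\|_\infty\le W^2$. So $s\cdot w\neq0$, which means $\lambda_b\ne\lambda_{b'}$. These fractions have denominators at most $W$, so they differ by at least $1/W^2$.

Let $b^*$ minimize $\lambda_b$, and set $\lambda=\lambda_{b^*}+1/(2W^2)$ and $r'=2W^2b^*_j\,(s+\lambda e_j)$. This is an integer vector of the stated size. Adding $\lambda e_j$ to $s$ does not change the sign on a vector with $b_j=0$ or with $s\cdot b>0$. For $b\in B_j$ we have $(s+\lambda e_j)\cdot b=b_j(\lambda-\lambda_b)$, which is positive for $b^*$ and negative for the others.
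\end{proof}

We can now round. The \emph{conflict graph} has vertex set $N$, and joins two agents if they have a common target that contains no divisible item and no plentiful item.

\begin{theorem}\label{thm:round}
Given any instance, let $\tau$ be the number of connected components of its conflict graph. One can compute in polynomial time a partial CAEI with positive rational prices, in which all divisible items are fully sold and at most $n-\tau$ copies of discrete items are unsold. In particular, if the conflict graph has no edges, the output is a CAEI.
\end{theorem}

\begin{proof}
Take $p$ and $y$ from Lemma~\ref{lem:frac}. Let $a_i=\ell_i^+(p)$ and $b_i=a_id_i$, and let $T=\{i:p\cdot b_i=1\}$ be the set of \emph{tied} agents. By (b), we have $y_i=a_i$ for $i\notin T$. For $i\in T$ we have $a_i\ge1$ and $0\le a_i-y_i\le1$. Define the integers $E_j=\sum_ib_{ij}-Q_j$. By (c),
\begin{equation}\label{eq:excess}
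E_j\le\sum_{i\in T}d_{ij}\quad\text{for all }j,\qquad\text{and}\qquad E_j=\sum_{i\in T}(a_i-y_i)\,d_{ij}\ge0\quad\text{if }p_j>\epsilon.
\end{equation}
Let $z$ be the bundle with $z_j=\max\{0,-E_j\}$. It contains only items of price $\epsilon$, so $p\cdot z\le\epsilon\|Q\|_1\le\delta$.

\medskip\noindent\emph{Case 1: $y_i=a_i$ for all $i$.}
Then $\sum_ib_i+z=Q$. Give $b_i$ to each agent $i$. If some agent has $p\cdot b_i\le1-\delta$, give it $z$ as well; the result is a CAEI at prices $p$.

Otherwise $p\cdot b_i>1-\delta$ for all $i$, and so $1\le a_i\le W$. Give $z$ to agent $1$ and use the prices $q=(1-\delta)p$. Every bundle then costs at most $(1-\delta)(1+\delta)<1$. No agent can afford an extra batch, since
\[
(a_i+1)\,q\cdot d_i>\Big(1+\frac1W\Big)(1-\delta)^2\ge\Big(1+\frac1W\Big)\Big(1-\frac1{2W}\Big)>1.
\]
So we again have a CAEI.

\medskip\noindent\emph{Case 2: $y_h<a_h$ for some agent $h$.}
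Then $p\cdot b_h=1$ and $\|b_h\|_1\le W$, so $h$ wants an item $j^*$ with $p_{j^*}\ge1/W>\epsilon$. By \eqref{eq:excess}, $E_{j^*}>0$. We proceed in three steps.

\medskip\noindent\emph{Step 1: removing the excess.}
Let $B=\{b_i:i\in T\}$. Different members of $B$ are not proportional, because they all cost $1$. Start with $x_i=b_i$ for all $i$, with $r=(-1,\dots,-1)$, and with an empty set $R$ of \emph{rejected} agents. Call item $j$ \emph{oversold} if $\sum_ix_{ij}>Q_j$. While there is an oversold item, perform the following round.
\begin{enumerate}
\item Choose an oversold item $j$, taking $j=j^*$ in the first round.
\item Apply Lemma~\ref{lem:move} to $B$, $r$, and $j$, and replace $r$ by $r'$. Add the \emph{group} $G=\{i\in T:b_i=b^*\}$ to $R$.
\item Go through the agents $i\in G$ in turn. For every item $k$ that is oversold at that moment, agent $i$ returns $\min\{d_{ik},\ \sum_{i'}x_{i'k}-Q_k\}$ units of it, which are subtracted from $x_{ik}$.
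\end{enumerate}
After each round, $r\cdot b_i>0$ for $i\in R$ and $r\cdot b_i<0$ for $i\in T\setminus R$.

We check that the lemma applies. Holdings only decrease, so if $j$ is still oversold, every agent $i\in R$ has returned a full $d_{ij}$ units of it. Hence $\sum_{i\in R}d_{ij}<E_j$. By \eqref{eq:excess}, some agent of $T\setminus R$ wants $j$, and so $B_j$ is nonempty. Each round enlarges $R$, so there are at most $n$ rounds and $r$ has polynomial encoding length.

At the end, all holdings are integral and $\sum_ix_i+z=Q$. Agents outside $R$ still hold $b_i$, and agents in $R$ hold at least $b_i-d_i$. In every round, the first agent of the group returns at least one unit of the chosen item. In particular, the first agent $i^*$ of the first round returns a unit of $j^*$, so that
\begin{equation}\label{eq:slack}
p\cdot x_{i^*}\le1-\frac1W.
\end{equation}

\noindent\emph{Step 2: making room in the budgets.}
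Each $i\in R$ that has returned nothing now gives up a small part of $d_i$:
\begin{itemize}
\item if $i$ wants a plentiful item, it passes one unit of that item to $i^*$;
\item otherwise, if $i$ wants a divisible item $k$, it passes $\epsilon/p_k\le1$ units of that item to $i^*$;
\item otherwise, it discards one copy of an item that it wants.
\end{itemize}
Agent $i^*$ also receives $z$. Each transfer is worth exactly $\epsilon$, so $i^*$ receives goods worth at most $\epsilon(n+\|Q\|_1)\le\delta<1/W$. Together with \eqref{eq:slack}, this gives
\begin{equation}\label{eq:rejected}
x_i\ge(a_i-1)\,d_i\quad\text{and}\quad p\cdot x_i<1\qquad\text{for all }i\in R.
\end{equation}

Only the discarded copies are unsold. A group $G$ discards at most $|G|-1$ copies, since its first agent returned something. If it discards any, its common target contains no divisible or plentiful item, so $G$ is a clique of the conflict graph. The groups are disjoint, so spanning trees of these cliques form a forest in the conflict graph. Such a forest has at most $n-\tau$ edges, and hence at most $n-\tau$ copies are discarded.

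\medskip\noindent\emph{Step 3: moving the prices.}
Let $q=p+\eta r$, and consider the strict inequalities
\[
q_j>0\ \ (j\in M),\qquad q\cdot x_i<1\ \ (i\in R\text{ or }i\notin T),\qquad (a_i+1)\,q\cdot d_i>1\ \ (a_i<c_i).
\]
They hold at $\eta=0$, by (a), \eqref{eq:rejected}, and the definitions of $T$ and $a_i$. They are linear in $\eta$ with coefficients of polynomial length, so we can compute a rational $\eta>0$ of polynomial length for which they still hold.

We verify \eqref{eq:opt} at the prices $q$. An agent $i\notin R$ holds $b_i$, and either has reached its cap or cannot afford $(a_i+1)d_i$. It can afford $b_i$: this is one of the inequalities above if $i\notin T$, and $q\cdot b_i=1+\eta\,r\cdot b_i<1$ if $i\in T$. An agent $i\in R$ can afford $x_i$, which gives it utility at least $a_i-1$. It cannot afford utility $a_i$, since $q\cdot b_i=1+\eta\,r\cdot b_i>1$.
\end{proof}

Two agents with a common target have proportional demands, and equal demands if both are single minded. This gives the following consequence.

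\begin{corollary}\label{cor:distinct}
For any supplies of divisible and discrete items, a CAEI exists and can be computed in polynomial time if either
\begin{enumerate}[(i)]
\item the agents are single minded and their demands are pairwise distinct, or
\item the demands are pairwise non-proportional, and each agent has an arbitrary cap or is Leontief.
\end{enumerate}
\end{corollary}

The first example below shows why one cannot simply round $y$ down. The second shows that the bound of Theorem~\ref{thm:round} is exact.

\begin{example}
Take two discrete items with $Q=(5,5)$, and single minded agents with demands $(1,3)$, $(2,2)$, and $(3,1)$. Lemma~\ref{lem:frac} is satisfied by $p=(1/4,1/4)$ and $y=(1,1/2,1)$, and all three agents are tied. Rounding down would reject only the second agent. No prices can do that, because its demand is the average of the other two.

Raising the price of item $1$ rejects the third agent instead. The direction $r=(1,-2)$ does this, and the agent returns one copy of each item. With $\eta=1/20$ we obtain a CAEI with prices $(0.3,0.15)$ and bundles $(1,3)$, $(2,2)$, $(2,0)$.
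\end{example}

\begin{example}\label{ex:tight}
Let $g_1,\dots,g_\tau$ be positive integers with sum $n$. For each $h$, take a discrete item with $2g_h-1$ copies, and $g_h$ single minded agents who demand two copies of it. The conflict graph has $\tau$ components. These $g_h$ agents cannot all be served, so in a partial CAEI every price exceeds $1/2$. Each agent then holds at most one of the $2n-\tau$ copies, and at least $n-\tau$ copies are unsold.
\end{example}

We turn to the characterization. The first phase of its algorithm, which sells over-demanded items at price $1$, is taken from Algorithm 2 of \cite{BLM16}. There, nothing is scarce once this phase ends. Here the remaining market can have arbitrary scarcity, and Theorem~\ref{thm:round} clears it.

\begin{theorem}[Main theorem]\label{thm:main}
A regular instance has a CAEI if and only if there is no unit item $j$ such that more than $Q_j$ agents have demand $e_j$. When a CAEI exists, one with rational prices can be computed in polynomial time.
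\end{theorem}

\begin{proof}
Suppose there is such an item $j$. If $p_j\le1$, each of these agents must receive a copy, and there are too few. If $p_j>1$, nobody can buy a copy. So there is no CAEI.

Suppose there is no such item. As long as some unit item $j$ is wanted by more than $Q_j$ remaining agents, do the following. Set $p_j=1$, and give one copy each to $Q_j$ of these agents, including all those with demand $e_j$. Then remove item $j$ and every agent who wants it. An agent with demand $e_j$ cannot have been removed earlier, and there are at most $Q_j$ such agents, so this step is well defined. It leaves at least one removed agent with an empty bundle.

If no agents remain at the end, price all remaining items at $1/W$ and give them to an agent with an empty bundle, who can afford them. Otherwise, the remaining agents want only remaining items, and together these form a smaller instance. In it, every remaining unit item of the original instance is plentiful, and every remaining item that was plentiful is still so. By regularity, its conflict graph has no edges. Theorem~\ref{thm:round} gives it a CAEI with positive prices, which we adopt.

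All items are now sold, all prices are positive, and no budget is exceeded. The agents of the smaller instance satisfy \eqref{eq:opt}. Consider an agent $i$ removed together with item $j$. If $d_i=e_j$, then $c_i=1$ and the agent holds its demand. Otherwise it wants item $j$, of price $1$, and another item of positive price. Then $p\cdot d_i>1$, so every affordable bundle is optimal for it.
\end{proof}

The discrete characterization of \cite{BLM16} is the case in which all items are unit items. Their existence theorem for divisible goods, with rational data, is the case in which all items are divisible and all caps are $1$. Their theorem for cake is proved by a reduction to unit items, so it is covered as well.

Existence alone would be of little use if the prices turned almost everybody away. In general position they do not. The argument is in the spirit of the classical rounding of multidimensional knapsack programs \cite{FC84}.

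\begin{theorem}\label{thm:welfare}
Suppose that the agents are single minded with pairwise distinct demands, and that no affine hyperplane of $\mathbb{R}^m$ contains more than $k$ of the demands. Let $\mathrm{OPT}$ be the maximum welfare over all allocations. Then the CAEI of Theorem~\ref{thm:round} has $SW\ge\mathrm{OPT}-(k-1)$. In particular, for demands in general position ($k=m$) the loss is at most $m-1$.
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:round}. Let $S$ be the set of agents served by an optimal allocation, so that $\sum_{i\in S}d_i\le Q$. By (b), $\max\{0,1-p\cdot d_i\}=y_i(1-p\cdot d_i)$ for all $i$. Using (c) in the last step,
\[
\mathrm{OPT}=|S|\le p\cdot Q+\sum_i\max\{0,1-p\cdot d_i\}=\sum_iy_i+p\cdot\Big(Q-\sum_iy_id_i\Big)\le\sum_iy_i+\delta.
\]
In Case 1 we have $SW=\sum_iy_i$, and so $SW=\mathrm{OPT}$ by integrality. In Case 2 we have $SW\ge\sum_{i\notin T}y_i$. The demands of the tied agents lie on the hyperplane $p\cdot x=1$, so $|T|\le k$. By \eqref{eq:excess}, $1\le E_{j^*}\le W\sum_{i\in T}(1-y_i)$, whence $\sum_{i\in T}y_i\le k-1/W$. Therefore $\mathrm{OPT}\le SW+k-1/W+\delta<SW+k$.
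\end{proof}

\section{Discrete Goods with Repeated Demands}

Example~\ref{ex:tight} shows that agents with a common demand can need outside help to absorb the copies they compete for. Deciding whether the rest of the market can provide this help is intractable.

\begin{theorem}\label{thm:hard}
For discrete items, it is NP-complete to decide whether a CAEI exists, and likewise for a CEEI. This holds under each of the following restrictions.
\begin{enumerate}[(i)]
\item The agents are single minded, $\|d_i\|_1=2$ for all $i$, and only one bundle violates regularity.
\item The agents are single minded, $\|d_i\|_1=2$ for all $i$, each demand is shared by exactly two agents, and $Q_j\le3$ for all $j$.
\item The agents are Leontief with $0/1$ demands, $\|d_i\|_1\le2$ for all $i$, each demand is shared by exactly two agents, and $Q_j\le3$ for all $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
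For a given allocation, the conditions on the prices are linear equations and inequalities, some of them strict. They can be solved in polynomial time, so both problems are in NP.

We reduce from \textsc{Vertex Cover} \cite{Karp72}:
\begin{quote}
\emph{Given a simple graph $H_0$ and an integer $k$, do some $k$ vertices meet every edge of $H_0$?}
\end{quote}
We may assume that $H_0$ has no isolated vertices, that $k\ge1$, and that $H_0$ has more than $k$ vertices. Let $H=(U,A)$ consist of two disjoint copies of $H_0$. In a yes-instance, $H$ has a cover of size exactly $2k$. In a no-instance, every cover of $H$ has at least $2k+2$ vertices. Since $2|A|\ge|U|\ge2k+2$, the number $D=2|A|-2k-1$ is positive.

Choose integers $g_1,\dots,g_s\ge2$ with $\sum_h(g_h-1)=D$. For (i) take $s=1$, and for (ii) and (iii) take every $g_h=2$. Build the following market.
\begin{itemize}
\item Each vertex is an item with one copy. Each edge $uv$ has two agents with demand $e_u+e_v$.
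\item For each $h$ there is an item $w_h$ with $2g_h-1$ copies, and a team of $g_h$ agents. Their demand is $2e_{w_h}$ in (i) and (ii), and $e_{w_h}$ in (iii).
\end{itemize}
All agents are single minded in (i) and (ii), and Leontief in (iii). The stated restrictions hold; in (i) the vertices are unit items, so only $2e_{w_1}$ violates regularity. There are $n=2|A|+\sum_hg_h$ agents, and the items $w_h$ have $\sum_hg_h+D=n-2k-1$ copies in total.

Suppose a CAEI exists, and call a copy \emph{heavy} if its price exceeds $1/2$. The two agents of an edge $uv$ cannot both be served, so $p_u+p_v>1$. Hence the heavy vertices cover $H$. Some member of team $h$ holds at most one copy of $w_h$ and would strictly prefer two, so all copies of $w_h$ are heavy. Every heavy copy is sold, and no agent can afford two of them. So at most $2k+1$ vertices are heavy, and we have a yes-instance.

Conversely, let $C$ be a cover of $H$ of size $2k$. Price the vertices of $C$ and the items $w_h$ at $1$, and the other vertices at $1/(|U|-2k)$. Exactly $n-1$ copies have price $1$. Give the vertices outside $C$ to one edge agent. Give one copy of price $1$ to every other agent, in such a way that each member of team $h$ receives a copy of $w_h$. Everything is sold and every agent spends exactly $1$. Each edge costs more than $1$, and so do two copies of any $w_h$, so all bundles are optimal. This is a CEEI, and hence a CAEI.

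Thus yes-instances yield markets with a CEEI, and no-instances yield markets without a CAEI.
\end{proof}

Case (iii) answers the question of \cite{BLM16} for their own definition of Leontief valuations, since the floor has no effect there. The proof uses only deviations to bundles $x\le Q$, so it also applies if agents may consider only such bundles. Unless $\mathrm{P}=\mathrm{NP}$, existence is not described by any efficiently testable condition. Unless $\mathrm{NP}=\mathrm{coNP}$, non-existence does not even have short certificates.

\section{Relation to Other Fairness Solution Concepts}

A CAEI is envy-free, since every agent can afford every other agent's bundle. It also gives each agent at least the utility $V_i(Q/n)$ of an equal split. Indeed, all goods are sold, so $p\cdot Q\le n$, and every target below $Q/n$ is affordable. Corollary~\ref{cor:distinct} therefore provides complete allocations with both properties for Leontief agents with non-proportional demands, even if some of them want just one item. By comparison, the existence proof of \cite{IJP26} permits repeated demands, but needs every agent to want two items, and for $n\ge2$ it gives everyone utility zero.

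In the models of \cite{BLM16}, a CAEI exists whenever an envy-free allocation does, and only agents who want a single item can prevent existence. Neither statement survives repeated multi-unit demands.

\begin{example}
Take three discrete items with $Q=(9,23,1200)$ and twelve single minded agents. Six demand $\alpha=(1,2,0)$, two demand $\beta=(2,0,1)$, and four demand $\gamma=(0,3,1)$. Every agent wants two different items, so giving the three items to three different agents is envy-free.

Suppose there is a CAEI. Some agent holds at least $100$ copies of item $3$, so $p_3\le0.01$. If $\alpha$ were affordable, its six agents would leave too little for all the $\beta$-agents and too little for all the $\gamma$-agents. Then $2p_1>0.99$ and $3p_2>0.99$, which makes $\alpha$ unaffordable. So $p_1+2p_2>1$, and a holder of item $1$ has at most one copy of item $2$. There are three cases.
\begin{itemize}
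\item $p_2>1/3$. Nobody holds three copies of item $2$, so at least eleven agents hold two. The twelfth holds all of item $1$, so $p_1\le1/9$. Then $\beta$ is affordable, and two agents must hold item $1$, a contradiction.
\item $p_2\le1/3$ and $p_1>1/2$. Nine agents hold item $1$. The other three hold at least $14$ copies of item $2$, so $p_2\le1/5$. Then $\gamma$ is affordable, and four agents must hold three copies of item $2$, a contradiction.
\item $p_2\le1/3$ and $p_1\le1/2$. Then $p_1>1/3$, $p_2>1/4$, and $2p_1+p_2>p_1+2p_2>1$. On the first two items, every bundle is at most $(2,0)$, $(1,1)$, or $(0,3)$, and so satisfies $3x_{i1}+2x_{i2}\le6$. Summing over the agents gives $73\le72$, a contradiction.
\end{itemize}
\end{example}

\section{Discussion}\label{sec:discussion}

For agents who count complete batches, indivisibility rules out a competitive allocation from equal incomes only when two agents seek exactly the same bundle. Such coincidences are easy to handle in regular instances, and make existence NP-complete in general.

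Our positive results do need complete batches. Take two discrete items with $Q=(3,100)$, and two agents with the non-proportional valuations $\min\{x_1/2,x_2\}$ and $\min\{x_1/3,x_2\}$, without floors. Selling everything forces $p_1\le1/2$ and $p_2\le1/50$, so both agents can afford $(1,1)$ and must hold at least that much. One of them then holds at least $(2,1)$. The other has a single copy of item $1$ and is envious, so no CAEI exists. We do not know a comparably broad sufficient condition for such valuations.

It would also be interesting to replace the ellipsoid method in Lemma~\ref{lem:frac} by a combinatorial algorithm, and to determine the complexity of existence for non-regular instances with a constant number of items.

\end{document}
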